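\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\m}{\mathbf m}
\newcommand{\gre}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\title[Threshold policies on the N-graph: a short proof]{Threshold policies for the discounted stochastic matching model on the `N-graph': a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the stochastic matching model with single arrivals on the `N-graph', with discounted linear holding costs, when each extreme class costs at least as much as the inner class to which it is not adjacent. Jean and Moyal \cite{JM24} showed that it is optimal to give priority to the two extreme edges and to use the diagonal edge above a threshold, which depends on the imbalance of the buffer. We give a short and self-contained proof of this theorem. It rests on a relaxation to $\Z^2$ that turns out to be exact, and in which optimizing amounts to truncating a monotone function at zero.
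\end{abstract}

\maketitle

\section{Introduction}

In the general stochastic matching (GM) model of \cite{MM16}, items arrive one at a time, and each of them has a random class, which is a node of a graph $G$. Two items of adjacent classes may be matched, and then leave together. The others wait in a buffer. A controller who pays for the waiting items may decline a possible match, in the hope of putting the two items to a better use later. The model derives from the bipartite matching (BM) model of \cite{CKW09,BGM13}, in which $G$ is bipartite and items arrive in pairs, one on each side.

For holding costs, policies with bounded regret in heavy traffic are constructed in \cite{BM14} for the BM model, and in \cite{NBM26} for the GM model. Exactly optimal policies are known for special graphs, in particular for the path on four nodes, or `N-graph'. For the BM model on this graph, \cite{CBD19,CDB22} show that one should match along the extreme edges first, and apply a threshold to the diagonal edge. Jean and Moyal \cite{JM24} then obtained the corresponding theorem for the GM model and the discounted cost, under two inequalities on the cost coefficients (Definition \ref{def:cost} below). Their proof shows, case by case, that the Bellman operator preserves a system of thirteen families of inequalities on $\N^4$, and concludes by a theorem of \cite{Put} on structured policies. In a closely related finite-horizon model with rewards and two types on each side, Hu and Zhou \cite{HZ18} had found the same structure in two stages. They first establish the priorities, under conditions of the Monge type. They then study the remaining decision in terms of two differences of queue lengths.

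In this work, we give a short proof of the theorem of \cite{JM24}, under the same assumptions. We record only the two differences of queue lengths along the extreme edges, and we allow \emph{any} number of diagonal matches, feasible or not. This relaxed problem lives on the whole of $\Z^2$, so there are no boundary cases. A single invariant suffices: the diagonal increment of the future cost is non-positive and non-decreasing. The two inequalities on the costs ensure that the relaxed optimum is feasible, and this yields the priorities and the thresholds at once. No exchange argument is needed, and no outside result is used.

Several ingredients are borrowed. The two differences are the coordinates of \cite{HZ18}. Bounding the cost from below by the cheapest state having a given projection is the idea of workload relaxation and effective cost, which \cite{BM14} uses to compare a matching model with an inventory model. The truncation identity \eqref{eq:trunc} is a discrete form of the classical argument for base-stock policies, see \cite{CS60}. Our contribution is to observe that the two-dimensional relaxation loses nothing here, so that this one inventory step proves the entire theorem.

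Section \ref{sec:model} recalls the model. The control problem and the theorem are stated in Section \ref{sec:N}, and Section \ref{sec:proof} contains the proof.

\section{Preliminary}\label{sec:model}

\subsection{Notation}
We write $\N=\{0,1,2,\dots\}$, $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$ and $a^-=(-a)^+$, with the convention $(a-\infty)^+=0$. The canonical basis of $\R^4$ is $\gre_0,\dots,\gre_3$. The set $\Z^2$ is ordered coordinatewise, and `non-decreasing' refers to this order for functions on $\Z^2$. We set $\one=(1,1)$ and, for $f\colon\Z^2\to\R$,
\[
\Delta f(\z)=f(\z)-f(\z-\one).
\]

\subsection{The stochastic matching model}
The N-graph (Figure \ref{fig:N}) has nodes $0,1,2,3$ and three edges, which we view as the vectors
\[
\ell_1=\gre_0+\gre_1,\qquad \ell_2=\gre_1+\gre_2,\qquad \ell_3=\gre_2+\gre_3 .
\]
We call $\ell_1$ and $\ell_3$ the \emph{extreme} edges, and $\ell_2$ the \emph{diagonal} edge.

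\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
\draw (0,0) -- node[left]{$\ell_1$} (0,2) -- node[right]{$\ell_2$} (2,0) -- node[right]{$\ell_3$} (2,2);
\fill (0,0) circle (2pt) node[below]{$0$};
\fill (0,2) circle (2pt) node[above]{$1$};
\fill (2,0) circle (2pt) node[below]{$2$};
\fill (2,2) circle (2pt) node[above]{$3$};
\end{tikzpicture}
\caption{The compatibility graph.}\label{fig:N}
\end{figure}

A state $\x=(x_0,\dots,x_3)\in\N^4$ counts the waiting items of each class. The matchings available in state $\x$ form the finite set
\[
\mathbf M_\x=\left\{\m=k_1\ell_1+k_2\ell_2+k_3\ell_3\ :\ k_1,k_2,k_3\in\N,\ \x-\m\in\N^4\right\}.
\]
The arrivals $A_1,A_2,\dots$ are independent copies of a random vector $A$ such that $\mathbb P(A=\gre_j)=\mu(j)$, for a given probability measure $\mu$ on $\{0,1,2,3\}$. An \emph{admissible policy} $\pi$ selects at each time $n\in\N$ a matching $M_n\in\mathbf M_{X_n}$, where $X_n$ is the current state, and then
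\[
X_{n+1}=X_n-M_n+A_{n+1}.
\]
We only require that $A_{n+1}$ be independent of $(X_0,M_0,\dots,X_n,M_n)$. This covers the Markovian policies of \cite{JM24}, randomized or not, as well as those that depend on the past. The policy is \emph{stationary} if $M_n=m(X_n)$ for all $n$, for a fixed map $m$, called its \emph{decision rule}. We write $\E^\pi_\x$ for the expectation under $\pi$ when $X_0=\x$.

\section{Optimization on the `N-graph'}\label{sec:N}

\subsection{Dynamic programming}

\begin{definition}\label{def:cost}
A linear cost $c(\x)=c_0x_0+c_1x_1+c_2x_2+c_3x_3$ is \emph{admissible} if
\[
0\le c_2\le c_0\qquad\text{and}\qquad 0\le c_1\le c_3 .
\]
\end{definition}

Fix such a cost, and $\gamma\in(0,1)$. The \emph{discounted cost} of a policy $\pi$ is
\[
v^\pi_\gamma(\x)=\sum_{n=0}^{\infty}\gamma^n\,\E^\pi_\x[c(X_n)].
\]
At time $n$ there are at most $x_0+\dots+x_3+n$ items in the buffer. Hence $X_n$ takes finitely many values, and the series converges. The policy $\pi$ is \emph{optimal} if it minimizes $v^\pi_\gamma(\x)$ among admissible policies, for every $\x\in\N^4$.

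\begin{definition}
For $v\colon\N^4\to\R$, $\x\in\N^4$ and $\m\in\mathbf M_\x$, we set
\[
L^\gamma_\m v(\x)=c(\x)+\gamma\,\E[v(\x-\m+A)],
\qquad
L^\gamma v(\x)=\min_{\m\in\mathbf M_\x}L^\gamma_\m v(\x).
\]
\end{definition}

\subsection{Threshold-type decision rules}
The following rules exhaust the extreme edges, and then match the diagonal pairs that exceed a threshold.

\begin{definition}\label{def:threshold}
A decision rule $m$ is of the \emph{threshold type} if there is a family $(t_i)_{i\in\Z}$ in $\N\cup\{+\infty\}$ such that, for all $\x\in\N^4$,
\[
m(\x)=(x_0\wedge x_1)\,\ell_1+(x_2\wedge x_3)\,\ell_3+\big((a\wedge b)-t_{a-b}\big)^+\ell_2,
\]
where $a=x_1-x_0$ and $b=x_2-x_3$.
\end{definition}

\subsection{Main result}
The next statement is Theorem 1 of \cite{JM24}.

\begin{theorem}\label{thm:main}
For any arrival law $\mu$, any $\gamma\in(0,1)$ and any admissible linear cost, the discounted cost problem on the N-graph has an optimal policy that is stationary, with a decision rule of the threshold type.
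\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We introduce a set $\mathscr V$ of functions for which the minimum in $L^\gamma$ is attained by a threshold rule. We then check that $L^\gamma$ preserves $\mathscr V$, and iterate.

\subsection{The form of value functions}
The linear map
\[
p(\x)=(x_1-x_0,\;x_2-x_3)
\]
sends $\N^4$ onto $\Z^2$, and satisfies $p(\ell_1)=p(\ell_3)=(0,0)$ and $p(\ell_2)=\one$. For $(a,b)\in\Z^2$, let
\[
h(a,b)=c_0a^-+c_1a^++c_2b^++c_3b^- .
\]
This is the cost that remains once the extreme edges are exhausted: for all $\y\in\N^4$,
\begin{equation}\label{eq:ch}
c(\y)=h(p(\y))+(c_0+c_1)(y_0\wedge y_1)+(c_2+c_3)(y_2\wedge y_3).
\end{equation}
The values of $\Delta h(a,b)$ are
\[
\begin{array}{c|cc}
 & a\le 0 & a\ge 1\\ \hline
b\ge 1 & c_2-c_0 & c_1+c_2\\
b\le 0 & -c_0-c_3 & c_1-c_3
\end{array}
\]
Since $c$ is admissible, we read from this table that
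\begin{equation}\label{eq:h}
\Delta h\text{ is non-decreasing, and }\Delta h(a,b)\le 0\text{ if }a\wedge b\le 0 .
\end{equation}

\begin{definition}\label{def:V}
We denote by $\mathscr V$ the set of functions on $\N^4$ of the form $v=c+f\circ p$, where $f\colon\Z^2\to\R$ is such that $\Delta f$ is non-positive and non-decreasing.
\end{definition}

\subsection{Optimal decision rules}

\begin{proposition}\label{prop:rule}
For any $v\in\mathscr V$, there is a decision rule $m$ of the threshold type such that $m(\x)\in\mathbf M_\x$ and $L^\gamma_{m(\x)}v(\x)=L^\gamma v(\x)$ for all $\x\in\N^4$.
\end{proposition}

\begin{proof}
Write $v=c+f\circ p$ as in Definition \ref{def:V}, and set
\[
g(\z)=h(\z)+\E\big[c(A)+f(\z+p(A))\big],\qquad \z\in\Z^2 .
\]
By \eqref{eq:ch} and the linearity of $c$ and $p$, we have for all $\y\in\N^4$,
\begin{equation}\label{eq:lower}
\E[v(\y+A)]\ge g(p(\y)),\quad\text{with equality if }y_0\wedge y_1=y_2\wedge y_3=0 .
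\end{equation}
As $\Delta g(\z)=\Delta h(\z)+\E[\Delta f(\z+p(A))]$, the function $\Delta g$ inherits both properties in \eqref{eq:h}. So, along the line $a-b=i$, it is a non-decreasing function of the integer $a\wedge b$, and it is non-positive as long as $a\wedge b\le0$. Hence there are $t_i\in\N\cup\{+\infty\}$, $i\in\Z$, such that
\begin{equation}\label{eq:t}
\Delta g(a,b)>0\iff a\wedge b>t_{a-b}.
\end{equation}
For $\z=(a,b)$, put $\kappa(\z)=((a\wedge b)-t_{a-b})^+$. For $k\in\N$, \eqref{eq:t} shows that $\Delta g(\z-k\one)>0$ if and only if $k<\kappa(\z)$. The sequence $k\mapsto g(\z-k\one)$ thus decreases until $k=\kappa(\z)$, and is non-decreasing afterwards, so that
\begin{equation}\label{eq:gstar}
g^\star(\z):=\min_{k\in\N}g(\z-k\one)=g(\z-\kappa(\z)\one).
\end{equation}

Now let $\x\in\N^4$ and $\z=(a,b)=p(\x)$. If $\m\in\mathbf M_\x$ has $k$ diagonal edges, then $p(\x-\m)=\z-k\one$, and \eqref{eq:lower} gives
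\begin{equation}\label{eq:chain}
\E[v(\x-\m+A)]\ge g(\z-k\one)\ge g^\star(\z).
\end{equation}
Let $m$ be the rule with thresholds $(t_i)_{i\in\Z}$. It uses $\kappa(\z)$ diagonal edges, and
\[
\x-m(\x)=\big(a^-,\ a^+-\kappa(\z),\ b^+-\kappa(\z),\ b^-\big).
\]
The thresholds being non-negative, we have $0\le\kappa(\z)\le a^+\wedge b^+$. So this vector lies in $\N^4$, that is, $m(\x)\in\mathbf M_\x$, and it meets the equality condition of \eqref{eq:lower}. In view of \eqref{eq:gstar}, both inequalities in \eqref{eq:chain} are equalities for $\m=m(\x)$. Therefore
\begin{equation}\label{eq:Lv}
L^\gamma v(\x)=L^\gamma_{m(\x)}v(\x)=c(\x)+\gamma\,g^\star(p(\x)),
\end{equation}
as required.
\end{proof}

\subsection{Conservation of the form of value functions}

\begin{proposition}\label{prop:stable}
If $v\in\mathscr V$, then $L^\gamma v\in\mathscr V$.
\end{proposition}

\begin{proof}
We keep the above notation, and use \eqref{eq:t} and \eqref{eq:gstar}. If $\Delta g(\z)>0$, then $\kappa(\z)=\kappa(\z-\one)+1$, and so $\Delta g^\star(\z)=0$. Otherwise $\kappa(\z)=\kappa(\z-\one)=0$, and so $\Delta g^\star(\z)=\Delta g(\z)$. In other words,
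\begin{equation}\label{eq:trunc}
\Delta g^\star=(\Delta g)\wedge 0 .
\end{equation}
This function is non-positive and non-decreasing, and we conclude by \eqref{eq:Lv}.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:main}}
What remains is the usual value iteration for non-negative costs, which we give in full. Let $\pi$ be an admissible policy and $w\colon\N^4\to\R$. As $A_{n+1}$ is independent of $(X_n,M_n)$,
\begin{equation}\label{eq:step}
\E^\pi_\x[L^\gamma w(X_n)]\le\E^\pi_\x[L^\gamma_{M_n}w(X_n)]
=\E^\pi_\x[c(X_n)]+\gamma\,\E^\pi_\x[w(X_{n+1})].
\end{equation}
Set $v_0=c\in\mathscr V$ and $v_{N+1}=L^\gamma v_N$. By Proposition \ref{prop:stable}, every $v_N$ belongs to $\mathscr V$. Applying \eqref{eq:step} with $w=v_{N-1-n}$ for $n=0,\dots,N-1$, we get
\[
v_N(\x)\le\sum_{n=0}^{N}\gamma^n\,\E^\pi_\x[c(X_n)]\le v^\pi_\gamma(\x)<\infty .
\]
Since $v_1\ge v_0\ge0$ and $L^\gamma$ preserves order, the sequence $(v_N)$ increases pointwise to a finite limit $v$, and $0\le v\le v^\pi_\gamma$ for every admissible $\pi$.

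At each state, $L^\gamma$ is a minimum of finitely many finite sums, so $L^\gamma v=v$. Moreover $v\in\mathscr V$. Indeed, if $v_N=c+f_N\circ p$, then $(f_N)$ converges pointwise because $p$ is onto, and the conditions on $\Delta f_N$ pass to the limit.

Let $\pi^\star$ be the stationary policy whose decision rule is the threshold rule given by Proposition \ref{prop:rule} for $v$. For $\pi=\pi^\star$ and $w=v=L^\gamma v$, there is equality in \eqref{eq:step}. Hence, for all $N\ge1$,
\[
v(\x)=\sum_{n=0}^{N-1}\gamma^n\,\E^{\pi^\star}_\x[c(X_n)]+\gamma^N\,\E^{\pi^\star}_\x[v(X_N)]
\ge\sum_{n=0}^{N-1}\gamma^n\,\E^{\pi^\star}_\x[c(X_n)].
\]
Letting $N\to\infty$, we obtain $v^{\pi^\star}_\gamma\le v\le v^\pi_\gamma$ for every admissible $\pi$. Thus $\pi^\star$ is optimal. \qed

\medskip
We close with two by-products of the argument.

\begin{remark}
As in the Bellman equation of \cite{JM24}, we have allowed any matching of $\mathbf M_\x$ at each step. The informal description of the model given there only mentions matches of the incoming item. For an initially empty system, $\pi^\star$ makes no other matches, so it is also optimal under this restriction.

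To see this, take $g$ and $\kappa$ as in the proof of Proposition \ref{prop:rule}, for the limit $v$. Any state $\y$ left by the rule $m$ of $\pi^\star$ satisfies $y_0\wedge y_1=y_2\wedge y_3=0$ and $\Delta g(p(\y))\le0$. Let $\x=y_0\gre_0+\dots+y_3\gre_3+\gre_j$ be the next state, and recall that $\Delta g$ is non-decreasing. If $j\in\{0,3\}$, then $p(\x)\le p(\y)$, so $\kappa(p(\x))=0$. If $j\in\{1,2\}$, then $p(\x)-\one\le p(\y)$, so $\kappa(p(\x))\le1$. When $\kappa(p(\x))=0$, the matching $m(\x)$ is empty or is the extreme edge containing $j$. When $\kappa(p(\x))=1$, we have $j\in\{1,2\}$ and $p(\y)\ge p(\x)-\one\ge(0,0)$. Then $y_0=y_3=0$, and $m(\x)=\ell_2$. This edge contains $j$, and can be formed with the incoming item.
\end{remark}

\begin{remark}
The only property of the law of $A$ that we used is that it has finite support in $\N^4$. For admissible linear costs, Theorem \ref{thm:main} therefore holds, with the same proof, for independent and identically distributed batches of bounded size. For the pairwise arrivals of the BM model, the index $a-b=x_1+x_3-x_0-x_2$ is constant along trajectories, so a single threshold is used, as in \cite{CBD19}.
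\end{remark}

\end{document}
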